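# A short proof that ReLU training dynamics are intrinsic

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient flow on the weights $\theta$ of a ReLU network moves the vector $z=\phi(\theta)$ of path products, and one would like this motion to obey an equation of its own. Marcotte, Peyré and Gribonval proved that it does, for every DAG architecture and a dense set of initializations. They showed that $\phi$ has the Frobenius property, that $\theta$ is locally recoverable from $z$ and conserved quantities, and that the known conservation laws are complete. We obtain all three statements by differentiating one identity between path products. The argument computes no Lie bracket and needs no integrability theorem, rank theorem or induction. Its only external tool is the inverse function theorem. Zero weights require no separate treatment, so the result holds whenever each hidden neuron has a nonzero incoming and a nonzero outgoing weight. As complements, we show that the dynamics are intrinsic globally on this set, and we give a short derivation of the dynamics of linear neural ODEs.

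## 1 Introduction

To understand which solutions training prefers, it helps to describe training in variables that ignore the symmetries of the model. For ReLU networks these variables are the products of the weights along paths, which form the path-lifting $\phi$ (Stock & Gribonval, 2022; Gonon et al., 2024). This note gives a short explanation of why their evolution depends only on their current values and on the initialization.

**The theorem and its known proofs.** The main result of Marcotte et al. (2026), cited below as MPG, concerns ReLU networks on arbitrary directed acyclic graphs (DAGs). It consists of their Theorems 3.1–3.2 and Corollaries 3.3–3.4, together with the DAG versions in their Appendix F. Their proof has four stages.

1. The brackets $[\nabla\phi_p,\nabla\phi_q]$ are computed from block Hessians, when no weight vanishes.
2. The rank of $\partial\phi$ is found by completing the network to a strongly connected graph and applying a theorem on circuit spaces (Gleiss et al., 2003).
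3. One zero weight is allowed, by pruning the graph and using semicontinuity twice.
4. Recoverability and completeness are deduced through results of Marcotte et al. (2023) that rest on the Frobenius integrability theorem.

Verbockhaven (2026) replaces the second stage by an elementary induction on the hidden neurons, using row and column operations on the path–edge matrix. The generic rank also appears in Neyshabur et al. (2016, Theorem 4).

**Rescalings and conservation laws.** Each hidden neuron carries a quadratic conservation law (Du et al., 2018; Le & Jegelka, 2022). Nurisso et al. (2026) write these laws with the incidence matrix of the graph and determine the rank of their Jacobian. Leroy et al. (2026) introduce the *circulating* parameters used below. They prove by convexity and coercivity that these are exactly the parameters with a unique rescaling onto every level set of the laws.

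Reading the scale of a neuron from a partial path is also a known device. It is the node potential of Kirchhoff's voltage law, and versions of it are used to separate rescaling orbits of layered networks (Meng et al., 2019; Stock & Gribonval, 2022; Bona-Pellissier et al., 2022).

**Contributions.** MPG start from the Frobenius property and deduce that there are enough conservation laws. We go the other way, starting from the explicit laws $h_k$:

$$
(\nabla h_k)_k\text{ is a basis of }\ker\partial\phi
\quad\Longrightarrow\quad
\text{Frobenius property, recoverability, completeness.}
$$

The implication (Proposition 2.4) takes a few lines. Its bracket and inversion steps are the easy directions of MPG's Proposition 2.21 and Theorem 2.17, and we reprove them. Our point is that the premise follows by differentiating the single identity (4) below, even at parameters with many zeros. This removes all four stages and proves the theorem on a larger set (Theorem 3.2). **Appendices A and B contain the whole proof**, which uses none of the results cited above.

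Two complements are not needed for that proof. Proposition 3.4 makes the intrinsic dynamic global. Theorem 3.5 reproves MPG's infinite-depth formula without discretization and shows that its correction factor is always $1$. We do not revisit their results on linear networks of finite depth.

## 2 Dynamics of lifted parameters

Let $\phi:\mathbb R^D\to\mathbb R^d$ be smooth and let $f\in\mathcal C^2(\mathbb R^d,\mathbb R)$. Along the gradient flow $\dot\theta=-\nabla(f\circ\phi)(\theta)$ started at $\theta_0$, the variable $z=\phi(\theta)$ satisfies

$$
\dot z=-M(\theta)\nabla f(z),\qquad M(\theta):=\partial\phi(\theta)\,\partial\phi(\theta)^\top .
$$

The aim is to replace $M(\theta)$ by a function of $z$ and $\theta_0$.

### 2.1 Conservation laws and intrinsic properties

The following notions are those of MPG.

**Definition 2.1 (Conservation law).** A $\mathcal C^1$ function $g$ on an open set is a *conservation law* for $\phi$ if $\partial\phi\,\nabla g=0$ there. Laws are *independent* if their gradients are linearly independent at each point.

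By the chain rule, a conservation law is constant along the flow, whatever $f$ is.

**Definition 2.2 (Intrinsic properties).** Let $U\ni\theta_0$ be open. On $U$, the point $\theta_0$ has

- the *intrinsic recoverability* property if $\theta=\Gamma(\phi(\theta),\mathbf h(\theta))$ on $U$, for some vector $\mathbf h$ of $m$ conservation laws and some $\Gamma\in\mathcal C^1(\mathbb R^d\times\mathbb R^m,\mathbb R^D)$;
- the *intrinsic metric* property if $M=K\circ\phi$ on $U\cap\{\mathbf h=\mathbf h(\theta_0)\}$, for some vector $\mathbf h$ of conservation laws and some $K\in\mathcal C^1(\mathbb R^d,\mathbb R^{d\times d})$;
- the *intrinsic dynamic* property if one map $K$ satisfies $M(\theta(t))=K(z(t))$ for every $f$, as long as the flow stays in $U$.

Each property implies the next: take $K(z)=M(\Gamma(z,\mathbf h(\theta_0)))$, and use that $\mathbf h$ is constant along the flow.

**Definition 2.3 (Frobenius property).** Let $\mathbb W_\phi$ be the span of the vector fields $\nabla\phi_p$, and let $\mathrm{Lie}(\mathbb W_\phi)$ be the Lie algebra it generates. The map $\phi$ has the *Frobenius property* on $\Omega$ if the two spaces take the same values at each $\theta\in\Omega$, that is, $\mathrm{Lie}(\mathbb W_\phi)(\theta)=\mathbb W_\phi(\theta)$.

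### 2.2 One criterion for all the properties

The next statement is proved in Appendix A.

**Proposition 2.4.** *Let $\mathbf h=(h_1,\dots,h_m)$ be smooth on an open set $\Omega\subseteq\mathbb R^D$. Assume that for every $\theta\in\Omega$,*

$$
\nabla h_1(\theta),\dots,\nabla h_m(\theta)\ \text{ form a basis of }\ \ker\partial\phi(\theta). \tag{1}
$$

*Then:*

*(i) $\phi$ has the Frobenius property on $\Omega$, and $\dim\mathbb W_\phi(\theta)=D-m$ there.*

*(ii) Every $\theta_0\in\Omega$ has the intrinsic recoverability property, with the laws $\mathbf h$, on all sufficiently small neighborhoods. Hence it also has the intrinsic metric and dynamic properties.*

*(iii) The laws $h_k$ are independent and complete: every conservation law on an open subset of $\Omega$ is locally a function of $\mathbf h$.*

When no coordinate vanishes, suitable laws can be written down without any graph.

**Example 2.5 (Monomial liftings).** Let $\phi_p(\theta)=\prod_e\theta_e^{S_{pe}}$, where $S$ is any matrix of nonnegative integers. On $\Omega=(\mathbb R\setminus\{0\})^D$,

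$$
\partial\phi(\theta)=\mathrm{diag}(\phi(\theta))\,S\,\mathrm{diag}(\theta)^{-1},
\qquad\text{so}\qquad
\ker\partial\phi(\theta)=\mathrm{diag}(\theta)\ker S .
$$

Take a basis $(w^k)_k$ of $\ker S$ and set $h_k(\theta)=\sum_e w^k_e\theta_e^2$. Then $\nabla h_k=2\,\mathrm{diag}(\theta)w^k$, and (1) holds.

This example already proves MPG's Theorem 3.1 and the general-DAG case of their Corollary 3.3, even with shared weights. The graph is needed only to identify the laws and to allow zeros.

## 3 Application to ReLU networks and linear neural ODEs

### 3.1 General ReLU networks

Consider a finite DAG with $D$ edges and one weight $\theta_e$ per edge. *Inputs* are the neurons without incoming edges, and *outputs* are those without outgoing edges. The $m$ other neurons are *hidden*. We treat the bias of a neuron as the weight of an edge reaching it from an additional input.

For a sequence $q$ of consecutive edges, write $\theta_q=\prod_{e\in q}\theta_e$, with $\theta_\emptyset=1$. A *path* runs from an input to an output. The path-lifting and the canonical laws are

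$$
\phi(\theta)=(\theta_p)_{p\text{ a path}},\qquad
h_k(\theta)=\sum_{e\text{ leaving }k}\theta_e^2-\sum_{e\text{ entering }k}\theta_e^2\quad(k\text{ hidden}). \tag{2}
$$

This is the lifting of Gonon et al. (2024) used by MPG. It allows any depth and any skip connections, and it does not depend on which neurons are ReLU, linear or max-pooling.

We always extend a vector $u\in\mathbb R^m$ by zero on the inputs and outputs. Then (2) gives

$$
\langle u,\mathbf h(\theta)\rangle=\sum_{e=i\to j}(u_i-u_j)\,\theta_e^2,
\qquad
\bigl(\partial\mathbf h(\theta)^\top u\bigr)_e=2(u_i-u_j)\,\theta_e . \tag{3}
$$

**Definition 3.1 (Circulating parameters; Leroy et al., 2026).** Let $\Theta_{\rm c}$ be the set of parameters for which every hidden neuron has a nonzero incoming weight and a nonzero outgoing weight.

This set is open. We can now state the main theorem (see Appendix B for the proof).

**Theorem 3.2.** *For every DAG, the maps $\phi$ and $\mathbf h$ of (2) satisfy (1) on $\Theta_{\rm c}$. Consequently, on $\Theta_{\rm c}$:*

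*(i) the path-lifting has the Frobenius property, and its Jacobian has rank $D-m$;*

*(ii) every initialization has the intrinsic recoverability, metric and dynamic properties on a neighborhood;*

*(iii) the $m$ canonical conservation laws are independent and complete.*

**Link with the statements of MPG.** They work on two sets. The first is $(\mathbb R\setminus\{0\})^D$, which lies in $\Theta_{\rm c}$ for every DAG.

The second is the set $\Theta$ of parameters with at most one zero. It is open, dense and connected, being the complement of finitely many subspaces of codimension two. They use it for DAGs in which deleting an edge never creates an input or an output, and in particular for multilayer perceptrons with all widths at least two. In such a graph each hidden neuron has at least two incoming and two outgoing edges, so $\Theta\subseteq\Theta_{\rm c}$.

Thus (i) contains their Theorems 3.1 and 3.2, (ii) contains their Corollary 3.3, and (iii) contains their Corollary 3.4. In each case the DAG version is included.

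**The identity behind the proof.** Fix a point of $\Theta_{\rm c}$. From each hidden neuron $k$, follow nonzero weights backward and forward. Since the graph is finite and acyclic, this gives a route $a_k$ from an input to $k$ and a route $b_k$ from $k$ to an output. If $k$ is not hidden, let $a_k$ and $b_k$ be empty. For every edge $e=i\to j$, cancelling common factors gives

$$
\boxed{\ \theta_e=\frac{\theta_{a_j}}{\theta_{a_i}}\cdot\frac{\theta_{a_i\,e\,b_j}}{\theta_{a_j\,b_j}}\ } \tag{4}
$$

This holds on the open set where all the $\theta_{a_kb_k}$ are nonzero, whether or not $\theta_e$ vanishes. The sequence $a_i\,e\,b_j$ is a path, and $a_jb_j$ is a path or is empty. So *the second fraction depends only on $\phi(\theta)$*, while the first is a rescaling of the neurons.

**Remark 3.3.** Some condition on the zeros is necessary. For $\phi(x,y_1,y_2)=(xy_1,xy_2)$ at $(0,1,1)$, both gradients equal $(1,0,0)$. Their bracket is $(0,-1,1)$, so the Frobenius property fails.

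Using (4) without differentiating it removes the locality from the intrinsic dynamic (see Appendix C).

**Proposition 3.4.** *Let $\theta,\theta'\in\Theta_{\rm c}$ satisfy $\phi(\theta)=\phi(\theta')$ and $\mathbf h(\theta)=\mathbf h(\theta')$. Then $\theta'_e=\pm\theta_e$ for every $e$, and $M(\theta')=M(\theta)$. Hence every $\theta_0\in\Theta_{\rm c}$ has the intrinsic dynamic property on all of $\Theta_{\rm c}$.*

### 3.2 Linear networks of infinite depth

Working directly from the conservation law also shortens MPG's treatment of infinite depth. The parameter is now $\theta=(A_s)_{s\in[0,1]}$ in $\mathcal X=\mathcal C^1([0,1],\mathbb R^{n\times n})$, and a prime denotes $\partial_s$. Let $Z_s'=A_sZ_s$ with $Z_0=I$, and let $\ell(\theta)=f(Z_1)$ with $f\in\mathcal C^1$. Put

$$
\mathbf h_s(\theta)=A_s'+A_s'^\top+[A_s^\top,A_s].
$$

The following theorem is proved in Appendix D.

**Theorem 3.5.** *Let $t\mapsto\theta(t)\in\mathcal X$ be a $\mathcal C^1$ solution of the $L^2$ gradient flow of $\ell$. Then each $\mathbf h_s$ is conserved. If $\mathbf h_s(\theta(0))=\lambda(s)I$ for a continuous scalar function $\lambda$, then*

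$$
\dot Z_1=-\int_0^1(Z_1Z_1^\top)^{1-s}\,\nabla f(Z_1)\,(Z_1^\top Z_1)^s\,\mathrm ds .
$$

MPG's Theorem 3.13, obtained through an Euler scheme, has an additional factor $e^{\gamma(s)}$ in the integrand. There

$$
\gamma(s)=(1-s)\psi_1(1)-\psi_1(1-s)-s\psi_2(1)+\psi_2(s),
$$

where $\psi_1''(s)=\lambda(1-s)$, $\psi_2''(s)=\lambda(s)$ and $\psi_1(0)=\psi_2(0)=0$. Since $\gamma''=0$ and $\gamma(0)=\gamma(1)=0$, we have $\gamma\equiv0$, and the two statements agree. The metric therefore does not depend on $\lambda$. It is the balanced infinite-depth metric studied by Cohen et al. (2023).

## Conclusion

At a circulating parameter, the directions that leave all path products unchanged to first order are exactly the infinitesimal rescalings of neurons. These are spanned by the gradients of the canonical laws. The Frobenius property, recoverability and completeness follow at once from this fact, and the fact itself comes from differentiating (4).

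## A Proof of Proposition 2.4

By (1), the $h_k$ are independent conservation laws. Taking orthogonal complements in (1) gives

$$
\mathbb W_\phi(\theta)=(\ker\partial\phi(\theta))^\perp=\ker\partial\mathbf h(\theta), \tag{5}
$$

and this space has dimension $D-m$.

**(i) Frobenius property.** View vector fields as derivations. Those that annihilate $\mathbf h$ form a Lie algebra, because $[X,Y]\mathbf h=X(Y\mathbf h)-Y(X\mathbf h)$. This algebra contains every $\nabla\phi_p$. Therefore

$$
\mathbb W_\phi(\theta)\subseteq\mathrm{Lie}(\mathbb W_\phi)(\theta)\subseteq\ker\partial\mathbf h(\theta),
$$

and the two ends coincide by (5).

**(ii) Recoverability.** Let $F=(\phi,\mathbf h)$. By (5) the kernels of $\partial\phi(\theta_0)$ and $\partial\mathbf h(\theta_0)$ are orthogonal. So $\partial F(\theta_0)$ is injective and has a left inverse $L$.

By the inverse function theorem, $L\circ F$ has a smooth local inverse $\Psi$, defined near $LF(\theta_0)$. Multiply $\Psi$ by a cutoff equal to $1$ near that point, so that it is defined on all of $\mathbb R^D$. Then $\Gamma=\Psi\circ L$ satisfies $\Gamma(F(\theta))=\theta$ near $\theta_0$.

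**(iii) Completeness.** If $g$ is a conservation law, then $\nabla g\in\ker\partial\phi=\mathrm{span}(\nabla h_k)_k$ at each point. Complete $\mathbf h$ to local coordinates ranging over a box. The derivatives of $g$ in the added coordinates vanish, so $g$ is a function of $\mathbf h$ there. ∎

## B Proof of Theorem 3.2

By Proposition 2.4 it suffices to check (1). Fix $\theta\in\Theta_{\rm c}$, with routes $a_k,b_k$ as in (4).

**Step 1: the gradients lie in the kernel.** Let $u\in\mathbb R^m$ and let $p$ be a path. By (3),

$$
\bigl\langle\nabla\phi_p(\theta),\,\partial\mathbf h(\theta)^\top u\bigr\rangle=2\,\theta_p\sum_{(i\to j)\in p}(u_i-u_j)=0,
$$

since the sum telescopes and $u$ vanishes at both ends of $p$.

**Step 2: they are independent.** If $\partial\mathbf h(\theta)^\top u=0$, then by (3) $u$ takes the same value at both ends of every edge with nonzero weight. So $u$ is constant along $a_k$, which starts at an input. Hence $u_k=0$ for every $k$.

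**Step 3: they span the kernel.** Let $v\in\ker\partial\phi(\theta)$. Let $u_k=\sum_{e\in a_k}v_e/\theta_e$ be the logarithmic derivative of $\theta_{a_k}$ in the direction $v$. It is zero when $k$ is not hidden.

Differentiate (4) in the direction $v$. The second fraction is a smooth function of $\phi(\theta)$, so its derivative is zero. What remains is

$$
v_e=(u_j-u_i)\,\theta_e\qquad\text{for every edge }e=i\to j .
$$

By (3), this says that $v=-\tfrac12\,\partial\mathbf h(\theta)^\top u$. ∎

## C Proof of Proposition 3.4

**Step 1: the parameters differ by a rescaling.** Choose the routes at $\theta$. Since $\theta'_{a_kb_k}=\theta_{a_kb_k}\ne0$, identity (4) holds at both points, with the same second fraction. Hence

$$
\theta'_e=\theta_e\,r_j/r_i\quad(e=i\to j),\qquad r_k:=\theta'_{a_k}/\theta_{a_k}\neq0 .
$$

Moreover $r_k=1$ when $k$ is not hidden.

**Step 2: the rescaling consists of signs.** This is the uniqueness part of Leroy et al. (2026, Theorem 1). We prove it by the monotonicity argument familiar from the theorem of Birch (1963). Put $u_k=\log r_k^2$. By (3),

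$$
0=\langle u,\mathbf h(\theta)-\mathbf h(\theta')\rangle=\sum_{e=i\to j}\theta_e^2\,(u_j-u_i)\bigl(\exp(u_j-u_i)-1\bigr).
$$

Since $x(\exp x-1)>0$ for $x\ne0$, we get $u_i=u_j$ on every edge with nonzero weight. Following $a_k$ gives $u_k=0$, so $r_k=\pm1$.

**Step 3: conclusion.** We have $\theta'=R\theta$, where $R$ is the diagonal matrix with entries $r_j/r_i=\pm1$. These entries telescope along paths, so $\phi\circ R=\phi$ on $\mathbb R^D$. Thus $\partial\phi(\theta')R=\partial\phi(\theta)$, and $RR^\top=I$ gives $M(\theta')=M(\theta)$.

We may therefore define $K(z)=M(\theta)$ using any $\theta\in\Theta_{\rm c}$ with $\phi(\theta)=z$ and $\mathbf h(\theta)=\mathbf h(\theta_0)$. Set $K(z)=0$ if there is none. Since $\mathbf h$ is conserved, $M(\theta(t))=K(z(t))$ as long as the flow stays in $\Theta_{\rm c}$. ∎

## D Proof of Theorem 3.5

Steps 1 and 2 follow MPG's computation of the gradient and of the conservation law. Step 3 replaces their discretization and perturbation estimates.

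**Step 1: the flow of $Z_1$.** The fundamental matrix $Z_s$ is invertible, and variation of constants gives $\delta Z_1=\int_0^1Z_1Z_s^{-1}\,\delta A_s\,Z_s\,\mathrm ds$. The $L^2$ gradient of $\ell$ is therefore

$$
g_s=Z_s^{-\top}Z_1^\top\nabla f(Z_1)Z_s^\top .
$$

Substituting $\dot A_s=-g_s$ and writing $P_s=Z_s^\top Z_s$, we obtain

$$
\dot Z_1=-\int_0^1Z_1P_s^{-1}Z_1^\top\,\nabla f(Z_1)\,P_s\,\mathrm ds . \tag{6}
$$

**Step 2: conservation.** Differentiating $g_s$ in $s$ shows that $E_s:=g_s'+[A_s^\top,g_s]$ vanishes. The derivatives in $s$ and $t$ commute, because $\theta$ is $\mathcal C^1$ with values in $\mathcal X$. Hence $\partial_t\mathbf h_s=-E_s-E_s^\top=0$.

**Step 3: integrating the law in depth.** Fix $t$ and let $H_s=A_s+A_s^\top$. The conserved relation reads $H_s'+[H_s,A_s]=\lambda(s)I$. Equivalently, $(Z_s^{-1}H_sZ_s)'=\lambda(s)I$. With $\Lambda(s)=\int_0^s\lambda$, this gives

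$$
H_sZ_s=Z_s\bigl(H_0+\Lambda(s)I\bigr),
\qquad\text{so}\qquad
P_s'=Z_s^\top H_sZ_s=P_s\bigl(H_0+\Lambda(s)I\bigr).
$$

Since $P_0=I$, we get $P_s=\exp\bigl(\int_0^s\Lambda\bigr)\exp(sH_0)$. This is a positive scalar multiple of $P_1^s$, and the scalar cancels between $P_s^{-1}$ and $P_s$ in (6). Finally, the singular value decomposition of $Z_1$ gives $Z_1P_1^{-s}Z_1^\top=(Z_1Z_1^\top)^{1-s}$, which proves the formula. ∎
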